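# Convergence of BPG-M for Convolutional Dictionary Learning: A Proof from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block proximal gradient method using a majorizer (BPG-M) was introduced by Chun and Fessler for convolutional dictionary learning (CDL). Their main theorem states that every limit point of BPG-M is a Nash point. The existing proofs of this and related theorems first derive a descent inequality, and then use a second argument to pass to the limit in the block subproblems. This paper shows that the second argument is unnecessary. The classical three-point inequality, tested at the previous iterate, shows that the steps vanish. Tested at a fixed point, it converges to the Nash inequality itself. The resulting proof is self-contained and needs no convergence of gradients, majorization matrices, or proximal mappings. We also examine the variant of BPG-M whose steps are restricted by a constraint coupling the blocks. For that variant the conclusion is false in general, and the same proof recovers it under a standard continuity condition.

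## I. Introduction

Convolutional dictionary learning (CDL) represents images as sums of learned filters convolved with sparse codes. The training problem is nonconvex, although it is convex in the filters and in the codes separately. It is often solved by augmented Lagrangian methods [2], [3], whose behavior depends on tuning parameters. Chun and Fessler [1] proposed instead the *block proximal gradient method using a majorizer* (BPG-M), which replaces the Lipschitz constants in the method of Xu and Yin [4] by matrices. Their convergence guarantee [1, Thm. 3.3] is that every limit point of BPG-M is a Nash point, i.e., a point that no change of a single block can improve.

The proofs of such guarantees have two stages. The first shows that consecutive iterates approach each other. The second identifies the limit points, and in [1], [5], [8], [9] it has three parts: *1)* return to the subproblem defining a block update; *2)* show, or assume, that the data of this subproblem converge; and *3)* use an optimality condition of the limiting subproblem to remove the majorizer from the conclusion.

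In this paper, we remove all three parts. If a block step starts from the extrapolated point $v$ and returns $p$, then the block objective $F_b$ satisfies

$$F_b(p)-F_b(u)\le \tfrac12\|u-v\|_M^2-\tfrac12\|u-p\|_M^2\qquad\text{for all }u. \tag{1}$$

Choosing the previous iterate for $u$ gives the first stage, as usual. Near a limit point, $v$ and $p$ then have the same limit, so the two terms on the right of (1) cancel asymptotically for *every fixed* $u$. What remains is the definition of a Nash point.

Inequality (1) is not new. It is the three-point inequality of Chen and Teboulle [10], in the proximal gradient form of Beck and Teboulle [11, Lem. 2.3]. Testing it at a fixed minimizer is routine in convex optimization. Block versions appear in [1], [4], [9], where they are used for descent. Our contribution is the observation that, for block multi-convex problems, (1) also does the whole job of the second stage.

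The scope of the theorem needs one clarification. The theorem in [1] concerns Algorithm 1 there, whose step is a proximal mapping over the whole block space. We prove it in full. The text of [1] also writes this step as a minimization over a section of the feasible set, and treats the two forms as equal. They are equal in CDL. When they differ, the restricted form defines another algorithm, for which the conclusion can fail. We give a counterexample and a corrected statement for that case.

Section II reviews the CDL model and the existing proofs. Section III states the results, and Section IV applies them to CDL. Section V compares the proofs. The complete proof of the main theorem is Sections S.I–S.III of the supplementary material, which follows the references.

## II. CDL Model and Existing Convergence Proofs

Given training signals $\{y_l\}$, a sampling matrix $P$, and $\alpha>0$, the CDL problem of [2] is

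$$\min_{\{d_k\},\{z_{l,k}\}}\ \sum_{l=1}^L\Big(\tfrac12\Big\|y_l-P\sum_{k=1}^K d_k\circledast z_{l,k}\Big\|_2^2+\alpha\sum_{k=1}^K\|z_{l,k}\|_1\Big)\quad\text{s.t. }\|d_k\|_2\le1,\ k\in[K] \tag{2}$$

(see the Appendix for notation). It is an instance of the block multi-convex problem in Section III.

The analysis in [1] adapts that of [4]. It extracts a second subsequence along which the majorization matrices converge, passes to the limit in the block gradients, invokes continuity of proximal minimization, and applies the optimality condition of the limiting subproblem. Nonconvex blocks are treated in [5]–[8]. Among these, [5, Thm. 2.3] avoids continuity of the proximal mapping by comparing values of the subproblem. It still needs continuous gradients, a second subsequence, and a limiting subproblem. The proof of [8, Thm. 6] is similar, with surrogates that are assumed continuous in their base point. Other analyses, e.g., [12], bound a subgradient by the step lengths.

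The closest work is that of Hien, Leplat, and Gillis [9, Thm. 3.2] on multi-convex problems with general majorizers. They derive a Bregman version of (1) for every $u$, but apply it only at the previous iterate. To identify limit points, they return to the subproblem and assume that the majorizers converge.

## III. Convergent BPG-M via a Single Inequality

### A. BPG-M – Setup

We adopt the problem of [1]:

$$\min_{x\in\mathcal X}\ F(x):=f(x_1,\dots,x_B)+\sum_{b=1}^B r_b(x_b),\qquad x_b\in\mathbb R^{n_b}. \tag{3}$$

Here $f:\mathbb R^n\to\mathbb R$ is differentiable and convex in each block. Each $r_b:\mathbb R^{n_b}\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous.¹ The set $\mathcal X$ is closed, and its sections $\mathcal X_b(x):=\{u:(u,x_{-b})\in\mathcal X\}$ are convex.

Denote the point reached just before the $b$th update of iteration $i$, and the corresponding block functions, by

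$$x^{(i,b)}:=(x_1^{(i+1)},\dots,x_{b-1}^{(i+1)},x_b^{(i)},\dots,x_B^{(i)}),\qquad f_b^{(i)}(u):=f(u,x^{(i,b)}_{-b}),\qquad F_b^{(i)}:=f_b^{(i)}+r_b.$$

Starting from $x^{(1)}=x^{(0)}$, BPG-M [1, Alg. 1] performs the following for $i=1,2,\dots$ and $b=1,\dots,B$:

$$\acute x_b^{(i)}=x_b^{(i)}+W_b^{(i)}\big(x_b^{(i)}-x_b^{(i-1)}\big), \tag{4}$$

$$x_b^{(i+1)}=\operatorname*{argmin}_{u\in\mathbb R^{n_b}}\ \big\langle\nabla f_b^{(i)}(\acute x_b^{(i)}),u-\acute x_b^{(i)}\big\rangle+\tfrac12\big\|u-\acute x_b^{(i)}\big\|^2_{M_b^{(i)}}+r_b(u). \tag{5}$$

The symmetric matrices $M_b^{(i)}\succ0$ and $W_b^{(i)}\succeq0$ are the *majorization* and *extrapolation* matrices. Step (5) is the proximal mapping of $r_b$, in the metric $M_b^{(i)}$, at the point $\acute x_b^{(i)}-(M_b^{(i)})^{-1}\nabla f_b^{(i)}(\acute x_b^{(i)})$.

¹ Lower semicontinuity is the usual convention that makes the proximal mapping well defined, and it is implicit in [1]. Section S.VI shows that well-definedness alone suffices.

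### B. BPG-M – Convergence Analysis

The hypotheses are those of [1].

- *Assumption 1)* $F$ is continuous and bounded below on $\operatorname{dom}F$, and (3) has a Nash point.
- *Assumption 2)* There are $\beta>0$ and matrices $M_b$ with $\beta I\preceq M_b^{(i)}\preceq M_b$ for all $b,i$. Moreover,²

$$f_b^{(i)}(x_b^{(i+1)})\le f_b^{(i)}(\acute x_b^{(i)})+\big\langle\nabla f_b^{(i)}(\acute x_b^{(i)}),x_b^{(i+1)}-\acute x_b^{(i)}\big\rangle+\tfrac12\big\|x_b^{(i+1)}-\acute x_b^{(i)}\big\|^2_{M_b^{(i)}}. \tag{6}$$

- *Assumption 3)* For each $b$, one basis diagonalizes all $M_b^{(i)}$ and $W_b^{(i)}$.

² The last matrix in (6) is printed with index $i+1$ in [1, (7)]. The majorizer of $f_b^{(i)}$ in [1] is $M_b^{(i)}$, and the proof there uses the index $i$, as we do.

**Definition 3.1** (Nash point [1], [4]). A Nash point of (3) is a point $\bar x$ such that, for every $b\in[B]$,

$$F(\bar x)\le F(u,\bar x_{-b})\qquad\forall u\in\mathcal X_b(\bar x). \tag{7}$$

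The first-order form of this condition is that, for some $\bar g_b\in\partial r_b(\bar x_b)$,

$$\langle\nabla_{x_b}f(\bar x)+\bar g_b,\ u-\bar x_b\rangle\ge0\qquad\forall u\in\mathcal X_b(\bar x). \tag{8}$$

**Proposition 3.2** (Square summability). *Let Assumptions 1–3 hold, and suppose that for some $\delta\in[0,1)$, all $b$, and all $i\ge2$,*

$$0\preceq W_b^{(i)}\preceq\delta\big(M_b^{(i)}\big)^{-1/2}\big(M_b^{(i-1)}\big)^{1/2}. \tag{9}$$

*Then the BPG-M iterates satisfy $\sum_i\|x^{(i+1)}-x^{(i)}\|_2^2<\infty$ and $\acute x^{(i)}-x^{(i)}\to0$.*

*Proof.* See Section S.II.

**Theorem 3.3** (Limit points are Nash points). *Under the hypotheses of Proposition 3.2, every limit point $\bar x$ of $\{x^{(i)}\}$ lies in $\operatorname{dom}F$ and satisfies (7) and (8), even for all $u\in\mathbb R^{n_b}$. If the iterates lie in $\mathcal X$, so does $\bar x$.*

*Proof.* See Section S.III.

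**Remark 3.4.** The proof gives $-\nabla_{x_b}f(\bar x)\in\partial r_b(\bar x_b)$ for every $b$, so $\bar x$ is a critical point of $F$. From Assumption 1, it uses only the lower bound on $F$. Restarting a step with $W_b^{(i)}=0$ preserves (9), so the restarted methods of [1] are covered.

### C. BPG-M – Coupled Constraints

By *restricted BPG-M* we mean the method that starts in $\mathcal X\cap\operatorname{dom}F$ and minimizes in (5) only over $u\in\mathcal X_b(x^{(i,b)})$. Whenever this restriction does not change the minimizers, Theorem 3.3 applies. In general, an additional hypothesis is unavoidable.

**Proposition 3.5** (A limit that is not a Nash point). *There are a compact convex set $\mathcal X\subset\mathbb R^3$ and a strongly convex quadratic $F$ for which restricted BPG-M satisfies Assumptions 1–3 and (9), yet converges to a point violating both (7) and (8).*

*Proof.* See Section S.IV.

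The obstruction is that a section can become suddenly larger in the limit. This is a known issue for generalized Nash games; see [14, Ex. 3.5] for an example with distinct objectives and constraints. The usual remedy is a continuity condition on the sections, as in [13, Thm. 4.3] and the journal version of [4]. We use the following one.

- *Assumption 4)* If $y^{(j)}\to\bar x$ within $\mathcal X\cap\operatorname{dom}F$ and $u\in\mathcal X_b(\bar x)\cap\operatorname{dom}r_b$, then there are $u^{(j)}\in\mathcal X_b(y^{(j)})\cap\operatorname{dom}r_b$ with $u^{(j)}\to u$.

This holds with $u^{(j)}=u$ when $\mathcal X$ is a Cartesian product over the blocks.

**Theorem 3.6** (Restricted steps). *Under Assumptions 1–4 and (9), every limit point $\bar x$ of restricted BPG-M lies in $\mathcal X\cap\operatorname{dom}F$ and satisfies (7). It satisfies (8) for every $b$ such that the relative interiors of $\operatorname{dom}r_b$ and $\mathcal X_b(\bar x)$ intersect, e.g., if $r_b$ is finite everywhere.*

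*Proof.* See Section S.V.

The last qualification only concerns the passage from (7) to (8). Without it these two forms need not be equivalent: take $\mathcal X=\{0\}$ and $r_1(t)=-\sqrt t$ on $[0,1]$, so that $\partial r_1(0)$ is empty.

## IV. Convergent CDL: Two-Block and Multi-Block Updates

Problem (2) has the form (3) with $\mathcal X=\mathbb R^n$, once complex variables are split into real and imaginary parts. The data-fit term is $f$, and the $r_b$ collect the $\ell^1$ penalties and the indicator functions of the unit balls. This holds for both the two-block and the $2K$-block partitions in [1].

**Corollary 4.1.** *Apply BPG-M to (2) with diagonal $W_b^{(i)}$ satisfying (9). Let $M_b^{(i)}\succeq\beta I$ be a diagonal majorizer of the block Hessian that depends continuously on $x^{(i,b)}$. Then the iterates are bounded, and every limit point is a Nash point and a critical point.*

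*Proof.* Inequality (S.4) below does not use the upper bound on $M_b^{(i)}$, and it bounds $F(x^{(i)})$ from above for $i\ge2$. The sublevel sets of $F$ are bounded, so the iterates and hence the matrices $M_b^{(i)}$ are bounded. The proofs in Sections S.II–S.III now apply. ∎

Adding $\beta I$ to any of the diagonal designs in [1] gives matrices of this kind.

## V. Discussion

Table I compares the way each proof identifies limit points.

**Table I. Second stage of different convergence proofs**

| Proof | Passed to the limit | Needed for the passage | Outcome |
|---|---|---|---|
| [1] | Subproblem | Convergent gradients; second subsequence; continuity of proximal minimization | Limiting subproblem |
| [5] | Subproblem | Continuous gradients; second subsequence | Limiting subproblem |
| [8] | Subproblem | Continuity of the surrogates | Nash inequality with an error term |
| [9] | Subproblem | Assumed convergence of the majorizers | Limiting subproblem |
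| This paper | Inequality (1), already proved | Continuous $f$; lower semicontinuous $r_b$; bounded matrices | Nash inequality |

The saving comes from one term. Minimality in (5) alone gives (1) without $-\frac12\|u-p\|_M^2$. The remaining quadratic does not vanish in the limit, so it must be identified and then removed. With both terms present, the matrices enter only through a difference that tends to zero, and the gradient does not appear at all. The latter point matters here because [1] assumes $f$ to be differentiable only, so convergence of the gradients would need its own argument.

The shortcut relies on block convexity and on the quadratic form of the majorizer. It does not replace the arguments of [5]–[9] in their more general settings.

## VI. Conclusion

One inequality, applied to two kinds of test points, proves that the limit points of BPG-M are Nash points. The same argument covers steps restricted by coupled constraints when the sections satisfy Assumption 4, and Proposition 3.5 shows that this assumption cannot simply be dropped. A question for future work is which non-quadratic majorizers admit the same cancellation.

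## Appendix: Notation

We write $[B]=\{1,\dots,B\}$ and $\|u\|_M^2=u^TMu$. The vector $(u,x_{-b})$ is $x$ with its $b$th block replaced by $u$. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite. The symbols $\circledast$, $\operatorname{dom}$, and $\partial$ denote circular convolution, the set where a function is finite, and the subdifferential of a convex function.

---

# Supplementary Material

Sections S.I–S.III prove the main theorem and use no outside result. Sections S.IV–S.VI concern its scope.

## S.I. A Useful Lemma and Its Proof

**Lemma S.1** (Three-point inequality; cf. [10], [11]). *Let $\varphi$ be convex and differentiable, $r$ proper and convex, $C$ a convex set, and $M\succ0$. Fix $v$ and put $\ell(u):=\varphi(v)+\langle\nabla\varphi(v),u-v\rangle$. Suppose that $p\in C\cap\operatorname{dom}r$ minimizes $\ell+r+\frac12\|\cdot-v\|_M^2$ over $C$, and that $\varphi(p)\le\ell(p)+\frac12\|p-v\|_M^2$. Then, for all $u\in C\cap\operatorname{dom}r$,*

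$$(\varphi+r)(p)-(\varphi+r)(u)\le\tfrac12\|u-v\|_M^2-\tfrac12\|u-p\|_M^2. \tag{S.1}$$

*Proof.* Let $h:=\ell+r$, which is convex. Comparing $p$ with $p+t(u-p)\in C$ for $t\in(0,1]$ gives

$$0\le t\big(h(u)-h(p)\big)+t\,(p-v)^TM(u-p)+\tfrac{t^2}2\|u-p\|_M^2.$$

Dividing by $t$ and letting $t\downarrow0$, we get

$$h(p)-h(u)\le(p-v)^TM(u-p)=\tfrac12\|u-v\|_M^2-\tfrac12\|u-p\|_M^2-\tfrac12\|p-v\|_M^2.$$

Now use $(\varphi+r)(p)\le h(p)+\frac12\|p-v\|_M^2$, which holds by hypothesis, and $h(u)\le(\varphi+r)(u)$, which holds by convexity of $\varphi$. ∎

By (5) and (6), the lemma applies to each block step with $C=\mathbb R^{n_b}$. Thus, for all $u\in\operatorname{dom}r_b$,

$$F_b^{(i)}(x_b^{(i+1)})-F_b^{(i)}(u)\le\tfrac12\big\|u-\acute x_b^{(i)}\big\|^2_{M_b^{(i)}}-\tfrac12\big\|u-x_b^{(i+1)}\big\|^2_{M_b^{(i)}}. \tag{S.2}$$

## S.II. Proof of Proposition 3.2

Put $a_i:=\sum_b\|x_b^{(i+1)}-x_b^{(i)}\|^2_{M_b^{(i)}}$. Let $i\ge2$, so that $x^{(i)}\in\operatorname{dom}F$ by (5).

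By Assumption 3, the symmetric matrices $W_b^{(i)},M_b^{(i)},M_b^{(i-1)}$ have a common orthonormal eigenbasis. By (9), corresponding eigenvalues $w,m,m'$ satisfy $mw^2\le\delta^2m'$. Hence (4) gives

$$\sum_b\big\|\acute x_b^{(i)}-x_b^{(i)}\big\|^2_{M_b^{(i)}}\le\delta^2a_{i-1}. \tag{S.3}$$

Take $u=x_b^{(i)}$ in (S.2) and sum over $b$. The left side telescopes, so

$$F(x^{(i+1)})-F(x^{(i)})\le\tfrac{\delta^2}2a_{i-1}-\tfrac12a_i.$$

Summing over $i=2,\dots,N$ yields

$$F(x^{(N+1)})+\frac{1-\delta^2}2\sum_{i=2}^Na_i\le F(x^{(2)})+\frac{\delta^2}2a_1. \tag{S.4}$$

Since $F$ is bounded below, $\sum_ia_i<\infty$. Both claims follow from this, (S.3), and $M_b^{(i)}\succeq\beta I$. ∎

## S.III. Proof of Theorem 3.3

Let $x^{(i)}\to\bar x$ along a subsequence. By Proposition 3.2, the points $x^{(i+1)}$, $\acute x^{(i)}$, and $x^{(i,b)}$ tend to $\bar x$ along the same subsequence.

Fix $b$ and $u\in\operatorname{dom}r_b$. The right side of (S.2) equals

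$$\tfrac12\big(x_b^{(i+1)}-\acute x_b^{(i)}\big)^TM_b^{(i)}\big(2u-\acute x_b^{(i)}-x_b^{(i+1)}\big).$$

This tends to zero, because the first factor does and the other two are bounded. Since $f$ is continuous and $r_b$ is lower semicontinuous, taking the lower limit in (S.2) gives

$$f(\bar x)+r_b(\bar x_b)\le f(u,\bar x_{-b})+r_b(u). \tag{S.5}$$

As this holds for every $b$, we have $\bar x\in\operatorname{dom}F$, and (7) holds for all $u\in\mathbb R^{n_b}$.

To express this in the form (8), replace $u$ in (S.5) by $\bar x_b+t(u-\bar x_b)$, use convexity of $r_b$, divide by $t$, and let $t\downarrow0$:

$$r_b(u)\ge r_b(\bar x_b)-\langle\nabla_{x_b}f(\bar x),u-\bar x_b\rangle.$$

So $\bar g_b:=-\nabla_{x_b}f(\bar x)$ belongs to $\partial r_b(\bar x_b)$, and (8) holds with equality. The last assertion of the theorem holds because $\mathcal X$ is closed. ∎

## S.IV. Proof of Proposition 3.5

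We use an oblique cone, a familiar example of a convex set with discontinuous sections. Let the blocks be $s\in\mathbb R^2$ and $t\in\mathbb R$, let $e=(1,0)$, and define

$$\mathcal X=\{(s,t):t\ge0,\ \|s-te\|_2\le1-t\},\qquad f(s,t)=\tfrac12\|s-3e\|_2^2+\tfrac12(t-3)^2.$$

Take $r_b=0$, $M_b^{(i)}=4I$, and $W_b^{(i)}=0$. The set $\mathcal X$ is compact and convex, and its points satisfy $\|s\|_2\le1$ and $t\le1$. Thus $(e,1)\in\mathcal X$ minimizes $f$ over $\mathcal X$ and is a Nash point. Assumptions 1–3 and (9) hold.

Put $\theta_i=\pi/2^i$ and $s_i=(\cos\theta_i,\sin\theta_i)$, and start from $x^{(1)}=(s_1,0)$. We show by induction that $x^{(i)}=(s_i,0)$.

The section of $\mathcal X$ at $t=0$ is the unit disc. The first block step projects onto it the point

$$s_i-\tfrac14(s_i-3e)=\tfrac34(s_i+e)=\tfrac32\cos(\theta_i/2)\,s_{i+1}.$$

Since $\frac32\cos(\theta_i/2)\ge\frac32\cos(\pi/4)>1$, the projection is $s_{i+1}$. For every $t>0$,

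$$\|s_{i+1}-te\|_2^2=1-2t\cos\theta_{i+1}+t^2>(1-t)^2.$$

The section available to the second block is therefore $\{0\}$, which completes the induction.

Hence $x^{(i)}\to(e,0)$. But $(e,1)\in\mathcal X$ and $F(e,1)=4<\frac{13}2=F(e,0)$, so (7) fails. Also, the derivative of $f$ in $t$ at $(e,0)$ is $-3$, so (8) fails at $u=1$. ∎

## S.V. Proof of Theorem 3.6

By induction, every $x^{(i,b)}$ lies in $\mathcal X\cap\operatorname{dom}F$. Indeed, each subproblem minimizes a lower semicontinuous strongly convex function over a closed convex set, and this set contains the point $x_b^{(i)}$, where the function is finite.

Lemma S.1 with $C=\mathcal X_b(x^{(i,b)})$ gives (S.2) for all $u\in C\cap\operatorname{dom}r_b$. This includes $u=x_b^{(i)}$, so Section S.II applies unchanged. A limit point $\bar x$ lies in $\mathcal X$ by closedness, and in $\operatorname{dom}F$ by (S.4) and lower semicontinuity.

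Fix $u\in\mathcal X_b(\bar x)\cap\operatorname{dom}r_b$. Along the convergent subsequence, Assumption 4 provides $u^{(i)}\in\mathcal X_b(x^{(i,b)})\cap\operatorname{dom}r_b$ with $u^{(i)}\to u$. Continuity of $F$ on its domain gives $r_b(u^{(i)})\to r_b(u)$. Using $u^{(i)}$ in (S.2) and taking the limit as in Section S.III, we obtain (S.5), and hence (7).

The last step of Section S.III then gives $-\nabla_{x_b}f(\bar x)\in\partial(r_b+\iota)(\bar x_b)$, where $\iota$ is the indicator function of $\mathcal X_b(\bar x)$. If the domains of two proper convex functions have intersecting relative interiors, the subdifferential of their sum is the sum of their subdifferentials [15, Thm. 23.8]. In that case $-\nabla_{x_b}f(\bar x)=\bar g_b+\nu$, where $\bar g_b\in\partial r_b(\bar x_b)$ and $\langle\nu,u-\bar x_b\rangle\le0$ for all $u\in\mathcal X_b(\bar x)$. This is (8). ∎

## S.VI. Regularizers That Are Not Lower Semicontinuous

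Theorem 3.3 remains true if each $r_b$ is only proper and convex, provided that its proximal mappings are defined everywhere.

Let $\tilde r_b\le r_b$ be the lower semicontinuous hull of $r_b$, which is again proper and convex [15, Thm. 7.4]. Adding a positive definite quadratic to $r_b$ or to $\tilde r_b$ gives the same infimum. The two functions therefore have the same proximal mappings, and they agree at every value of these mappings. In particular, the iterates and the values $F(x^{(i)})$, $i\ge2$, are unchanged when $\tilde r_b$ replaces $r_b$.

Sections S.II–S.III now give the conclusions for $\tilde r_b$, including $-\nabla_{x_b}f(\bar x)\in\partial\tilde r_b(\bar x_b)$. This inclusion says that $\bar x_b$ is the value of the proximal mapping at $\bar x_b-M^{-1}\nabla_{x_b}f(\bar x)$ in the metric $M=M_b^{(1)}$. Hence $r_b(\bar x_b)=\tilde r_b(\bar x_b)$. Since $r_b\ge\tilde r_b$ everywhere, (7) and (8) also hold for $r_b$. ∎
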